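# Noisy matrix decomposition without spikiness: Optimal rates on the uncorrupted columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $d_1\times d_2$ matrix of rank $r$ from a noisy copy in which $s$ columns have been replaced by an adversary who sees the noise. Earlier error bounds restrict the incoherence or spikiness of the matrix, or grow linearly in $s$. We show that the uncorrupted columns can be estimated without either drawback. For Gaussian noise of variance $\nu^2$, the minimax squared Frobenius error on these columns is
$$\nu^2\big\{r(d_1+d_2)+d_1\sqrt{rs}\big\}$$
up to universal constants. This holds for every $s\le d_2$, with no condition on the matrix other than its rank. The rate is attained, without logarithmic factors, by a deterministic polynomial-time estimator that does not know $s$. In particular, when $d_2\ge d_1^2/r$, any number of outliers changes the rate by only a constant factor. The upper bound follows from a deterministic oracle inequality that also covers arbitrary noise, approximately low-rank matrices and multi-task regression. We also determine the rate under every spikiness constraint, and show that the standard convex relaxation can be suboptimal by a factor of order $\sqrt{d_1}$.

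## 1 Introduction

Suppose that the columns of a data matrix belong to different individuals or tasks, and that their means lie in a common low-dimensional subspace. Pooling the columns then removes most of the noise from each of them. How much of this benefit do the honest columns keep when other columns are falsified? We study this question in the model
$$Y=\Theta^\star+\Gamma^\star+W\ \in\mathbb R^{d_1\times d_2}.\tag{1}$$
Here $\Theta^\star$ is exactly or approximately of rank $r$, the matrix $W$ is noise, and $\Gamma^\star$ has at most $s$ non-zero columns. The positions and values of these columns may depend on $\Theta^\star$ and $W$.

Xu, Caramanis and Sanghavi [13] analyzed this model under an incoherence condition. Agarwal, Negahban and Wainwright [1] replaced incoherence by a milder spikiness condition, namely that every column of $\Theta^\star$ has norm at most $\alpha$. For Gaussian noise of variance $\nu^2$, they showed that a convex relaxation estimates the pair $(\Theta^\star,\Gamma^\star)$ with squared error of order
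$$\nu^2r(d_1+d_2)+\nu^2s\big\{d_1+\log(d_2/s)\big\}+\alpha^2s,\tag{2}$$
and they proved a matching lower bound. (Their $\nu$ and $\alpha$ are ours multiplied by $\sqrt{d_1d_2}$ and $\sqrt{d_2}$.) The bound (2) is infinite without the spikiness condition. Once a constant fraction of the columns is corrupted, it is also no smaller than the total energy of the noise.

However, the terms of (2) that involve $s$ come from estimating $\Gamma^\star$, and from splitting the corrupted columns between the two components. In many applications neither task is of interest. We therefore measure the error on a set $C$ of columns on which $\Gamma^\star$ vanishes:
$$e_C^2(\widehat\Theta):=\|(\widehat\Theta-\Theta^\star)_C\|_F^2 .$$
The set $C$ is unknown, and in general it cannot be identified. Moreover, the estimator is charged for every column of $C$, including clean columns that look exactly like outliers.

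We determine the minimax rate for this loss at all values of $(d_1,d_2,r,s,\alpha,\nu)$, and attain it in polynomial time. With no spikiness constraint, the rate is $\nu^2\{r(d_1+d_2)+d_1\sqrt{rs}\}$. Thus the non-identifiability term $\alpha^2s$ disappears, and $sd_1$ is replaced by its geometric mean with $rd_1$. The outliers may form a large majority.

The estimator is built from a spectral filter. Filtering goes back to Diakonikolas et al. [7]. Our basic step, which down-weights points by whitened scores in a leading $k$-dimensional subspace, is adapted from the SIFT algorithm for list-decodable mean estimation [8]. The new ingredient is a hierarchy of such filters of geometrically increasing ranks, together with a rule that sends depleted levels back to the bottom. The hierarchy removes the need for spikiness, and the rule removes a logarithmic factor.

Section 2 describes applications and defines the estimator. Section 3 states the upper and lower bounds and compares them with earlier work. Section 4 contains the proofs, with three lemmas deferred to the appendices, and Section 5 discusses limitations.

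**Notation:** We write $M_j$ for the $j$th column of $M$, and $M_J$ for the submatrix with columns in $J$. The singular values are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, extended by zeros, and $\|M\|_{2,\infty}=\max_j\|M_j\|$. All projectors are orthogonal, and $P^\perp=I-P$. For a vector $x$ we write $x(J)=\sum_{j\in J}x_j$. The letter $c$ denotes universal constants. Running times count exact arithmetic operations and singular value decompositions.

## 2 Multilevel filtering and matrix decomposition

### 2.1 Some motivating applications

**Example 1** (PCA with outliers). Each column is a sample from a factor model, and some samples are replaced arbitrarily. The loss $e_C^2$ is the error in recovering the signal parts of the remaining samples. Without incoherence, a factor may be carried by only a few samples. A method that discards unusual columns may then discard that factor.

**Example 2** (Multi-task regression). Column $j$ of $\Theta^\star$ is the regression vector of task $j$, and low rank expresses a shared representation. Some participants may submit fabricated data after inspecting the data of the others. The loss $e_C^2$ is the total error of the honest participants.

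**Example 3** (Subpopulations). Let $\Gamma^\star=0$, and let $\Theta^\star$ be arbitrary. Some unknown groups of columns may be close to low rank even though the whole matrix is not. A bound on $e_C^2$ that holds for all $C$ at once shows that a single estimate serves every such group.

### 2.2 A multilevel filter

The estimator takes as input an integer $r\ge1$ and noise parameters $0<\gamma\le\omega$ and $\tau\ge0$. We first describe a *run of height* $L\ge1$.

Each column has one unit of weight, spread over the levels $0,1,\dots,L$. Let $x_{\ell j}\ge 0$ be the weight of column $j$ at level $\ell$, and let $N_\ell=\sum_jx_{\ell j}$. Initially all weight is at level $0$. Each level $\ell\ge1$ has a counter $m_\ell$, initially zero, that records the weight received since the level was last reset. We fix $m_0=d_2$. At any moment, define
$$k_\ell=2^{\ell+4}r,\qquad b_\ell=k_\ell\omega^2+\frac{\tau^2d_2}{k_\ell},\qquad \lambda_\ell^2=8\tau^2m_\ell+\frac{2b_\ell}{r},\qquad Z_\ell=Y\operatorname{diag}(x_\ell)^{1/2}.\tag{3}$$
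The run alternates between two steps.

**(a) Sweep.** For $\ell=0,\dots,L-1$ in order, repeat the following *promotion* as long as $\sigma_{k_\ell}(Z_\ell)>\lambda_\ell$. Let the columns of $V\in\mathbb R^{d_2\times k_\ell}$ be the leading right singular vectors of $Z_\ell$, and let $h_j$ be the squared norm of row $j$ of $V$. Set
$$g_j=\Big(h_j-\frac{k_\ell\,x_{\ell j}}{2m_\ell}\Big)_+,\qquad \delta=\min_{j:\,g_j>0}\frac{x_{\ell j}}{g_j}.\tag{4}$$
For every $j$, move weight $\delta g_j$ from level $\ell$ to level $\ell+1$. Increase $m_{\ell+1}$ by $\delta\sum_jg_j$.

**(b) Reset.** If some $\ell\in\{1,\dots,L-1\}$ satisfies $m_\ell>2N_\ell+2^{-\ell}d_2$, take the lowest such level. Move all its weight to level $0$, set $m_\ell=0$, and return to (a). If there is no such level, the run ends.

We perform separate runs of heights $L=1,2,\dots$, and keep the first that ends with
$$r\gamma^2N_L\le k_{L-1}^2\,\omega^2.\tag{5}$$
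For $\ell<L$, let $P_\ell$ project onto the left singular vectors of $Z_\ell$ with singular values above $\lambda_\ell$. Let $P_L=I$. The estimate is
$$\widehat\Theta_j=\sum_{\ell=0}^Lx_{\ell j}\,P_\ell Y_j,\qquad j=1,\dots,d_2.\tag{6}$$

The idea is as follows. A clean column at level $\ell$ keeps at most $k_\ell$ dimensions of noise. On the other hand, only a fraction of order $r/k_\ell$ of the weight arriving at that level is clean. These effects cancel, so the cost of level $\ell$ is governed by $rm_\ell$. The resets ensure that the counters sum to $O(d_2)$, regardless of the number of levels.

## 3 Main results and their consequences

### 3.1 A condition on the noise

Since the outliers can influence the projectors $P_\ell$, we need to control the noise in all subspaces at once.

**Definition 1.** The matrix $W$ is *$(\omega,\gamma,\tau)$-spread* if, for every integer $k\ge1$ and every projector $P$ of rank at most $k$,
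$$\sum_{j=1}^{d_2}\big(\|PW_j\|^2-\tau^2k\big)_+\le k\omega^2+\frac{\tau^2d_2}{k},\tag{7a}$$
and in addition
$$\sum_{j=1}^{d_2}\big(\|W_j\|^2-\gamma^2\big)_+\le\tau^2d_2.\tag{7b}$$

### 3.2 Results for general noise

**Theorem 1.** *The estimate (6) is computed with $O(d_2^{3/2}\log(2d_2))$ singular value decompositions. Suppose that $W$ is $(\omega,\gamma,\tau)$-spread. Then for all matrices $\Theta^\star,\Gamma^\star$ and every set $C$ with $\Gamma^\star_C=0$, writing $s=d_2-|C|$,*
$$e_C^2(\widehat\Theta)\le 288\,r(\omega^2+\tau^2d_2)+54\,\omega\gamma\sqrt{rs}+27\sum_{i>r}\sigma_i^2(\Theta^\star_C).\tag{8}$$
*If $\|\Theta^\star\|_{2,\infty}\le\gamma$, then the variant with $P_L=0$ satisfies the same bound under (7a) alone.*

**Interpretation:** The three terms are the error of low-rank estimation without outliers, the price of the outliers, and the approximation error. The last involves only the columns in $C$. The theorem is deterministic, so $\Gamma^\star$ and $C$ may depend on $W$. The estimator uses neither $s$ nor the approximation error.

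Since $\|PW\|_F^2\le k\|W\|_{\rm op}^2$, we may always take $\tau=0$.

**Corollary 1.** *Suppose that $\|W\|_{\rm op}\le\omega$, $\|W\|_{2,\infty}\le\gamma\le\omega$ and $\operatorname{rank}(\Theta^\star_C)\le r$. Then the estimate with $\tau=0$ satisfies*
$$e_C^2(\widehat\Theta)\le c\,\big\{r\omega^2+\omega\gamma\sqrt{rs}\big\}.$$

The corresponding bound for the full pair in [1, Corollary 5] is of order $r\omega^2+s\gamma^2+s\alpha^2$. Our second term is the geometric mean of its first two terms, and the next example shows that it is needed.

**Example 4** (Unimprovability). Let $s=rq^2t\le d_2$ and $d_1\ge2rq$. Form $r$ blocks of columns. Each block is a $q\times q$ grid whose cell $(a,b)$ holds $t$ copies of $u_a+v_b$. The $2rq$ vectors involved are orthogonal and have norm $\gamma$. Any remaining columns of $Y$ are zero.

In each block, choose one of the $2q$ lines of the grid to be clean. If it is row $a$, regard $u_a$ as signal and the $v_b$ as noise. If it is column $b$, exchange these roles. Set $\Theta^\star$ and $W$ to zero elsewhere. Every choice gives the same $Y$, with $\operatorname{rank}(\Theta^\star)=r$, $\|W\|_{2,\infty}=\gamma$ and $\|W\|_{\rm op}=\omega:=\gamma\sqrt t$.

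Every vector $z$ satisfies $\|z-u_a\|^2+\|z-v_b\|^2\ge\gamma^2$. Averaging over the lines, any estimator has error at least
$$r\cdot\frac{q^2t\gamma^2}{2q}=\tfrac12\,\omega\gamma\sqrt{rs}.$$

A variant shows that the rank must be supplied in Corollary 1. Take one grid with $q^2$ rows, $q^3$ columns and $t=1$, so that $\omega=\gamma$ and $s\le q^5$. A row is a clean set of rank one, as before. Any $q^2$ grid columns form a clean set of rank at most $2q^2$, with zero noise. The two explanations of each cell are at distance $\gamma$. Hence any estimator has error at least $q^3\gamma^2/4$ on a set of the first kind, or at least $q^4\gamma^2/4$ on a set of the second kind. Either value exceeds the bound of Corollary 1 for that rank by a factor of order $\sqrt q$. ♣

### 3.3 Results for stochastic noise matrices

We call $W$ *$\nu$-sub-Gaussian* if $\mathbb E e^{\langle A,W\rangle}\le e^{\nu^2\|A\|_F^2/2}$ for all matrices $A$.

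**Corollary 2.** *Let $W$ be $\nu$-sub-Gaussian, and use the parameters*
$$\tau^2=48\nu^2,\qquad \omega^2=\gamma^2=48\nu^2d_1.\tag{9}$$
*With probability at least $1-3e^{-\sqrt{d_1d_2}}$, simultaneously for all $\Theta^\star,\Gamma^\star,s$ and all $C$ with $\Gamma^\star_C=0$ and $|C|\ge d_2-s$,*
$$e_C^2(\widehat\Theta)\le c\,\nu^2\big\{r(d_1+d_2)+d_1\sqrt{rs}\big\}+27\sum_{i>r}\sigma_i^2(\Theta^\star_C).\tag{10}$$
*For fixed $s$ and $\operatorname{rank}(\Theta^\star)\le r$, the bound also holds in expectation, with $\Gamma^\star$ and $C$ allowed to be random.*

**Remarks:** The outliers do not affect the rate when $s\le r(d_2/d_1)^2$. This covers every $s$ once $d_2\ge d_1^2/r$. For $d\times d$ matrices with a constant fraction of outliers, the bound is of order $\nu^2\sqrt r\,d^{3/2}$, whereas (2) is at least of order $\nu^2d^2$.

The raw data have error of order $\nu^2d_1|C|$. For matrices of rank $r$, the bound (10) improves on this as soon as
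$$|C|/d_2\gg r/d_1+\sqrt{r/d_2}.$$
The fraction $r/d_1$ is also the threshold found by Hardt and Moitra [9] for efficient subspace recovery without noise.

### 3.4 Results for multi-task regression

Task $j$ generates $y_j=X_j\Theta^\star_j+w_j\in\mathbb R^n$, where $\operatorname{rank}(\Theta^\star)\le r$ and the $w_j\sim N(0,\nu^2I)$ are independent. An adversary inspects all the data and replaces the pairs $(X_j,y_j)$ of at most $\varepsilon d_2$ tasks. Let $C$ be the set of remaining tasks.

**Corollary 3.** *Suppose that one of the following conditions holds for a known $\kappa$:*

*(a) the designs are fixed, and $X_j^TX_j\succeq(n\nu^2/\kappa^2)I$ for all $j$;*

*(b) the designs have i.i.d. $N(0,1)$ entries independent of the noise, and $\|\Theta^\star_j\|^2+\nu^2\le\kappa^2$ for all $j$.*

*Then there is a polynomial-time estimator such that, for every $\varepsilon\in[0,1]$,*
$$\frac1{d_2}\,\mathbb E\,e_C^2(\widehat\Theta)\le\frac{c\,\kappa^2}{n}\Big\{r+\frac{rd_1}{d_2}+d_1\sqrt{\frac{r\varepsilon}{d_2}}\Big\}.$$

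Part (b) allows $n\ll d_1$. In both parts the contamination term vanishes as the number of tasks grows with $\varepsilon$ fixed. No task diversity condition is needed.

### 3.5 Comparison to convex relaxation and other past work

Without its spikiness constraint, the estimator of [1] solves
$$\min_{\Theta,\Gamma}\ \tfrac12\|Y-\Theta-\Gamma\|_F^2+\lambda\sum_i\sigma_i(\Theta)+\mu\sum_j\|\Gamma_j\|.\tag{11}$$
This program does not attain (10), even for outliers that are fixed in advance.

**Proposition 1.** *Let $d_1=K^2$ and $d_2=2Kp$ for integers $K\ge2$ and $p\ge1$, and let $W$ have i.i.d. $N(0,\nu^2)$ entries. For any fixed $\lambda,\mu>0$, there are deterministic matrices $\Theta^\star$ of rank one and $\Gamma^\star$ with at most $d_2/2$ non-zero columns for which the following holds. If $C$ is the set of zero columns of $\Gamma^\star$ and $(\widetilde\Theta,\widetilde\Gamma)$ solves (11), then*
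$$\min\big\{\mathbb E\,e_C^2(\widetilde\Theta),\ \mathbb E\,e_C^2(\widetilde\Theta+\widetilde\Gamma)\big\}\ge\tfrac14\,\nu^2d_2\sqrt{d_1}.$$

When $d_2\ge d_1^2$, Corollary 2 gives error $O(\nu^2d_2)$ on the same instance.

Other guarantees for outlier-robust PCA require the signal to be spread over the columns. The results of [13] and of Cherapanamjeri, Jain and Netrapalli [6] allow an outlier fraction inversely proportional to the product of the rank and an incoherence parameter. Steinhardt, Charikar and Valiant [10] find a subspace of dimension $O(r)$ when at most a third of the points are outliers. They assume that no direction of the clean data is concentrated on a subset as small as the outlier set. Bhaskara and Kumar [3] bound the residual on columns selected by their algorithm, which may omit clean ones. List-decodable methods [2, 5, 8] tolerate a majority of outliers, but make distributional assumptions on the inliers and return a list of candidates.

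For multi-task regression with a shared representation, Tian, Gu and Feng [11] obtain contamination terms $\varepsilon r^{3/2}\sqrt{d_1/n}$ and $\sqrt{\varepsilon r}$ in the unsquared error. Neither decreases with the number of tasks. Their bounds control the worst clean task under further conditions on the signal, whereas Corollary 3 controls the average. Tian, Li and Avella Medina [12] study tasks near a common center. In that setting they show that several regularization methods lose a factor $\sqrt{d_1}$, and propose a filtering method instead.

### 3.6 Lower bounds

Let $W$ have i.i.d. $N(0,\nu^2)$ entries, and define
$$\mathfrak M(r,s,\alpha)=\inf_{\widetilde\Theta}\ \sup_{\Theta^\star,\Gamma^\star}\ \mathbb E\,e_C^2(\widetilde\Theta).$$
The infimum is over all estimators. The matrix $\Theta^\star$ has rank at most $r$ and satisfies $\|\Theta^\star\|_{2,\infty}\le\alpha$. The matrix $\Gamma^\star$ has at most $s$ non-zero columns and an arbitrary joint law with $W$. The set $C$ consists of its zero columns.

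**Theorem 2.** *For all $1\le r\le\min\{d_1,d_2\}$, $0\le s\le d_2$ and $\alpha\in(0,\infty]$,*
$$\mathfrak M(r,s,\alpha)\asymp\min\Big\{\alpha^2d_2,\ \ \nu^2r(d_1+d_2)+\nu\sqrt{rsd_1}\,\min\{\alpha,\nu\sqrt{d_1}\}\Big\},\tag{12}$$
*where the implied constants are universal. The upper bound is attained by a deterministic polynomial-time estimator. In particular,*
$$\mathfrak M(r,s,\infty)\asymp\nu^2\big\{r(d_1+d_2)+d_1\sqrt{rs}\big\}.$$

Thus a spikiness constraint reduces the price of the outliers only when it forces each signal column to be shorter than a typical noise column.

## 4 Proofs

### 4.1 Proof of Theorem 1

Fix $C$. Let $U$ be a subspace of dimension at most $r$ spanned by leading left singular vectors of $\Theta^\star_C$. For $j\in C$, let $R_j$ be the component of $\Theta^\star_j$ orthogonal to $U$, so that
$$\rho:=\sum_{j\in C}\|R_j\|^2=\sum_{i>r}\sigma_i^2(\Theta^\star_C).$$
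Define $D_\ell=\{j\in C:\|R_j\|^2\le\tau^2k_\ell\}$. Our first lemma controls the counters and the running time.

**Lemma 1.** *Every promotion is well defined and satisfies $\sum_jg_j\ge k_\ell/2$. A run of height $L$ ends after at most $2^L$ sweeps, each with at most $d_2$ promotions per level. At its end, $\sum_{\ell<L}m_\ell\le4d_2$, and $\sigma_{k_\ell}(Z_\ell)\le\lambda_\ell$ for all $\ell<L$. The selected height satisfies $2^L\le2\sqrt{d_2}$.*

The proof is in Appendix A. Summing over the heights gives the stated number of decompositions. The second lemma, proved in Appendix B, shows that little of the promoted weight is clean.

**Lemma 2.** *Under (7a), every promotion from level $\ell$ satisfies*
$$\frac{g(D_\ell)}{\sum_jg_j}\le\frac{4r}{k_\ell},\qquad \frac{g(C)}{\sum_jg_j}\le\frac{4r}{k_\ell}+\frac{2r\rho}{k_\ell^2\omega^2}.$$

Weight enters a level $\ell\ge1$ only by promotion from level $\ell-1$, and it never leaves level $L$. Hence at the end of a run of any height $L$, with $k=k_{L-1}$,
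$$x_\ell(D_{\ell-1})\le\frac{4r\,m_\ell}{k_{\ell-1}}\quad(1\le\ell\le L),\qquad x_L(C)\le\Big(\frac{4r}{k}+\frac{2r\rho}{k^2\omega^2}\Big)N_L.\tag{13}$$

**The selected height.** Suppose that a run has $k^2\omega^2\ge\max\{8r\rho,\,2rs\gamma^2\}$. Since $k\ge16r$, inequality (13) gives $x_L(C)\le N_L/2$. The columns outside $C$ have total weight $s$, so $N_L\le2s$ and the test (5) is passed.

From now on, $L$ is the selected height. Either $L=1$ and $k=16r$, or the previous run failed and $(k/2)^2\omega^2<\max\{8r\rho,2rs\gamma^2\}$. Using $2\omega\sqrt{8r\rho}\le8r\omega^2+\rho$, we obtain in both cases
$$k\omega^2\le16r\omega^2+3\omega\gamma\sqrt{rs}+\rho.\tag{14}$$

By convexity, $e_C^2(\widehat\Theta)\le\sum_{\ell=0}^LE_\ell$, where
$$E_\ell=\sum_{j\in C}x_{\ell j}\|P_\ell Y_j-\Theta^\star_j\|^2.$$

**The top level.** We have $E_L\le\gamma^2x_L(C)+\tau^2d_2$. This follows from (7b) when $P_L=I$, and from $\|\Theta^\star\|_{2,\infty}\le\gamma$ when $P_L=0$. Combining (5) and (13) gives
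$$E_L\le4k\omega^2+2\rho+\tau^2d_2.\tag{15}$$

**The lower levels.** Fix $\ell<L$, and set $\rho_\ell=\sum_{j\in C}x_{\ell j}\|R_j\|^2$. Let $Q$ project onto $P_\ell^\perp U$. Then $Q$ has rank at most $r$, and $P_\ell^\perp-Q$ is a projector that annihilates $U$. For $j\in C$ we have $Y_j=\Theta^\star_j+W_j$, and so
$$\begin{aligned}\|P_\ell Y_j-\Theta^\star_j\|^2&=\|P_\ell W_j\|^2+\|Q\Theta^\star_j\|^2+\|(P_\ell^\perp-Q)R_j\|^2\\&\le\|P_\ell W_j\|^2+2\|QW_j\|^2+2\|QY_j\|^2+\|R_j\|^2.\end{aligned}$$
Since $\|P_\ell^\perp Z_\ell\|_{\rm op}\le\lambda_\ell$, we have $\sum_jx_{\ell j}\|QY_j\|^2=\|QP_\ell^\perp Z_\ell\|_F^2\le r\lambda_\ell^2$. By Lemma 1, both $P_\ell$ and $Q$ have rank at most $k_\ell$. Applying (7a) to each of them yields
$$E_\ell\le3\big\{b_\ell+\tau^2k_\ell\,x_\ell(C)\big\}+2r\lambda_\ell^2+\rho_\ell.\tag{16}$$

We claim that
$$\tau^2k_\ell\,x_\ell(C)\le16r\tau^2m_\ell+2\rho_\ell.\tag{17}$$
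For $\ell=0$, this holds because $k_0=16r$ and $m_0=d_2$. For $\ell\ge1$, the columns in $D_{\ell-1}$ contribute at most $8r\tau^2m_\ell$ by (13). Every other column of $C$ satisfies $\tau^2k_\ell<2\|R_j\|^2$, so these columns contribute at most $2\rho_\ell$.

Substituting (17) and (3) into (16) gives
$$E_\ell\le64r\tau^2m_\ell+7b_\ell+7\rho_\ell.$$
Now $\sum_{\ell<L}m_\ell\le4d_2$, $\sum_{\ell<L}b_\ell\le2k\omega^2+\tau^2d_2/8$ and $\sum_{\ell<L}\rho_\ell\le\rho$. Adding (15), we find
$$e_C^2(\widehat\Theta)\le258\,r\tau^2d_2+18\,k\omega^2+9\rho.$$
Together with (14), this proves (8). ∎

### 4.2 Proof of Corollary 2

The following lemma is proved in Appendix C.

**Lemma 3.** *A $\nu$-sub-Gaussian matrix is spread with the parameters (9), with probability at least $1-3e^{-\sqrt{d_1d_2}}$.*

On this event, (10) follows from Theorem 1. For the expectation, we also need a bound that holds off the event. For $\ell<L$ and $j\in C$,
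$$\|P_\ell Y_j-\Theta^\star_j\|^2\le2\|P_\ell^\perp Y_j\|^2+2\|W_j\|^2,$$
and $\|P_\ell^\perp Z_\ell\|_F^2\le d_1\lambda_\ell^2$. Lemma 1 gives $\sum_{\ell<L}\lambda_\ell^2\le c\nu^2d_1d_2$. Therefore, for every $W$,
$$e_C^2(\widehat\Theta)\le2\|W\|_F^2+c\nu^2d_1^2d_2.\tag{18}$$
Sub-Gaussianity implies $\mathbb E\|W\|_F^4\le c\nu^4(d_1d_2)^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $c\nu^2(d_1d_2)^2e^{-\sqrt{d_1d_2}/2}=O(\nu^2)$ to the expectation. ∎

### 4.3 Proof of Corollary 3

In case (a), form the matrix of least-squares estimates. Before corruption, its columns are independent Gaussians with means $\Theta^\star_j$ and covariances at most $(\kappa^2/n)I$. Corollary 2 applies directly.

In case (b), let $v_j^2=\|\Theta^\star_j\|^2+\nu^2$, and form the columns $X_j^Ty_j/\|y_j\|$, using zero when $y_j=0$. Condition on the original responses. Before corruption, these columns are independent Gaussians with means and covariances
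$$M_j=\frac{\|y_j\|}{v_j^2}\,\Theta^\star_j,\qquad I-\frac{\Theta^\star_j(\Theta^\star_j)^T}{v_j^2}\preceq I.$$
The matrix $M$ has rank at most $r$. Corollary 2 with unit noise level gives an estimate $\widehat M$ satisfying
$$\mathbb E\|(\widehat M-M)_C\|_F^2\le c\big\{r(d_1+d_2)+d_1\sqrt{r\varepsilon d_2}\big\}.$$

Set $\widehat\Theta_j=\eta_j\widehat M_j$, where $\eta_j=\min\{\|y_j\|,\kappa\sqrt n\}/n\le\kappa/\sqrt n$. Let $\xi_j=\|y_j\|/(v_j\sqrt n)$, computed from the original responses. For $j\in C$,
$$\eta_jM_j=\xi_j\min\{\xi_j,\kappa/v_j\}\,\Theta^\star_j.$$
Since $\kappa/v_j\ge1$, it follows that $\|\eta_jM_j-\Theta^\star_j\|\le\kappa|\xi_j^2-1|$. Finally, $\mathbb E(\xi_j^2-1)^2=2/n$, so
$$\mathbb E\,e_C^2(\widehat\Theta)\le\frac{2\kappa^2}{n}\,\mathbb E\|(\widehat M-M)_C\|_F^2+\frac{4\kappa^2d_2}{n}.$$
Dividing by $d_2$ proves the claim. ∎

### 4.4 Proof of Proposition 1

Partition the columns into a set $G_0$ of size $d_2/2$ and sets $G_1,\dots,G_K$ of size $p$. Let $H_j=0$ on $G_0$, and let $H_j$ be the basis vector $e_i$ on $G_i$ for $i\ge1$. For $T>0$, let $\Theta^\star$ equal $TH$ on $G_1$ and zero elsewhere, and put $\Gamma^\star=TH-\Theta^\star$. Then $C=G_0\cup G_1$.

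By the optimality conditions of (11), the residual $S=Y-\widetilde\Theta-\widetilde\Gamma$ is the Euclidean projection of $Y$ onto
$$\mathcal B=\{S':\|S'\|_{\rm op}\le\lambda,\ \|S'\|_{2,\infty}\le\mu\}.$$
Moreover, $\widetilde\Gamma_j$ is a multiple of $S_j$, and it vanishes unless $\|S_j\|=\mu$. For either of the two estimates, the error in a column $j\in C$ is therefore $W_j-\beta_jS_j$, where the scalar $\beta_j$ equals one unless $\|S_j\|=\mu$.

Fix $W$, and take a sequence $T\to\infty$ along which the loss tends to its lower limit. We may assume that this limit is finite. The $\beta_j$ are then bounded, so along a subsequence they converge and $S\to S^\infty$. For every $S'\in\mathcal B$ we have $\langle TH+W-S,S'-S\rangle\le0$. Dividing by $T$ shows that $S^\infty$ maximizes $\langle H,\cdot\rangle$ over $\mathcal B$.

Every $S'\in\mathcal B$ satisfies
$$\sum_{j\in G_i}\langle e_i,S'_j\rangle\le\min\{p\mu,\sqrt p\,\lambda\},\qquad i=1,\dots,K.$$
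A multiple of $H$ attains equality for all $i$, so $S^\infty$ does too. There are two cases.

- If $\sqrt p\,\mu\le\lambda$, equality forces $S^\infty_j=\mu e_1$ on $G_1$. The limiting error then contains the last $d_1-1$ rows of $W_{G_1}$. Their expected energy is $\nu^2(d_1-1)p\ge\frac38\nu^2Kd_2$.
- If $\sqrt p\,\mu>\lambda$, equality in the Cauchy–Schwarz inequality forces row $i\le K$ of $S^\infty$ to be supported on $G_i$. The limiting error then contains the first $K$ rows of $W_{G_0}$. Their expected energy is $\frac12\nu^2Kd_2$.

Fatou's lemma gives the claim for all sufficiently large $T$. ∎

### 4.5 Proof of Theorem 2

Write $A=\alpha^2d_2$, $B=\nu^2r(d_1+d_2)$ and $G=\nu\sqrt{rsd_1}\min\{\alpha,\nu\sqrt{d_1}\}$.

**Upper bound.** If $A\le B+G$, use the zero estimator. Otherwise, if $\alpha\ge\nu\sqrt{d_1}$, use Corollary 2. In the remaining case, use the variant $P_L=0$ with $\gamma=\alpha$ and with $\omega,\tau$ as in (9). Theorem 1 and Lemma 3 bound its error by $c(B+G)$ with high probability. The top level contributes at most $\alpha^2d_2\le\nu^2d_1d_2$, so (18) still holds and gives the bound in expectation.

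**Lower bound without outliers.** Suppose that a mean is uniform on $\{\pm\delta\}$ and is observed in Gaussian noise of standard deviation at least $\delta$. Any estimate has the wrong sign with probability at least $\mathbb P[N(0,1)>1]>1/7$. Its squared error is therefore at least $\delta^2/7$ on average. We apply this fact entrywise to two priors.

First, fill the first $r$ rows with independent entries $\pm\delta$, where $\delta^2=\min\{\nu^2,\alpha^2/r\}$, and set the other rows to zero. This gives risk at least $\frac17\min\{\nu^2rd_2,A\}$.

Second, let $p=\lfloor d_2/r\rfloor$. Draw $r$ columns with independent entries $\pm\delta$, where $\delta^2=\min\{\nu^2/p,\alpha^2/d_1\}$. Repeat each column $p$ times, and pad with zeros. This gives risk at least $\frac1{14}\min\{\nu^2rd_1,A\}$. Hence
$$\mathfrak M(r,s,\alpha)\ge c\min\{A,B\}.\tag{19}$$

**Lower bound for the price of outliers.** Let $t=\max\{1,\lceil6\nu^2d_1/\alpha^2\rceil\}$. Then $G\le\sqrt7\,\nu^2d_1\sqrt{rs/t}$. If $s<rt$, this gives $G\le\sqrt7B$, and (19) suffices. Otherwise let $q=\lfloor\sqrt{s/(rt)}\rfloor\ge1$. We use a Gaussian version of Example 4.

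Form $r$ independent blocks of $q^2t$ columns each. In each block, draw $u_1,\dots,u_q,v_1,\dots,v_q$ independently from $N(0,(\nu^2/t)I)$. For each cell $(a,b)$, draw $t$ further independent $N(0,\nu^2I)$ vectors, and subtract their average to obtain $z_{ab1},\dots,z_{abt}$. Set
$$Y_{abi}=u_a+v_b+z_{abi}.$$
The columns outside the blocks are clean and consist of pure noise.

In each block, choose one of the $2q$ lines uniformly, independently of everything else. If it is row $a$ and $\|u_a\|\le\alpha$, declare the line clean, with signal $u_a$ and noise $v_b+z_{abi}$. If it is column $b$ and $\|v_b\|\le\alpha$, declare it clean, with signal $v_b$ and noise $u_a+z_{abi}$. On every column of the block that has not been declared clean, set $\Theta^\star_j=0$, draw a fresh noise vector $W_j$, and put $\Gamma^\star_j=Y_j-W_j$.

The mean of a Gaussian sample is independent of its centered values. Hence the vectors $v_b+z_{abi}$ along row $a$ are i.i.d. $N(0,\nu^2I)$ and independent of $u_a$. The symmetric statement holds along a column. Thus $W$ has the required law and is independent of $\Theta^\star$. Also, $\Theta^\star$ has rank at most $r$ and columns of norm at most $\alpha$, and at most $rq^2t\le s$ columns are corrupted. The average risk under this construction is therefore a lower bound on the worst-case risk.

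The estimate depends only on $Y$, which does not depend on the chosen lines. Averaging over the lines, and using $\|z-u\|^2+\|z-v\|^2\ge\frac12\|u-v\|^2$, each block contributes at least
$$\frac{q^2t}{2q}\cdot\frac12\,\mathbb E\big[\|u-v\|^2\,\mathbf 1\{\|u\|\le\alpha,\|v\|\le\alpha\}\big]=\frac{qt}{2}\,\mathbb E\big[\|u\|^2\mathbf 1\{\|u\|\le\alpha\}\big]\,\mathbb P[\|v\|\le\alpha].$$
Let $\zeta=\mathbb E\|u\|^2=\nu^2d_1/t\le\alpha^2/6$. Since $\mathbb E\|u\|^4\le3\zeta^2$, the truncated expectation is at least $\zeta-3\zeta^2/\alpha^2\ge\zeta/2$. The probability is at least $5/6$ by Markov's inequality. Summing over the blocks,
$$\mathfrak M(r,s,\alpha)\ge\tfrac15\,rq\,\nu^2d_1\ge\tfrac1{10}\,\nu^2d_1\sqrt{rs/t}\ge cG.$$
Since $\min\{A,B+G\}\le\min\{A,B\}+G$, combining this with (19) proves (12). ∎

## 5 Discussion

In the column-sparse model, spikiness is needed to separate the two components on the corrupted columns, but it is not needed to estimate the others. On the clean columns, arbitrary outliers add a term of order $\nu^2d_1\sqrt{rs}$ to the minimax risk. The resulting rate can be attained in polynomial time, although not by the convex program (11).

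The results have several limitations. The lower bound for the term $d_1\sqrt{rs}$ uses outliers that depend on the noise. For outliers fixed in advance, our upper bound remains valid, but we claim optimality only when $s\lesssim r(1+d_2/d_1)^2$. The estimator needs upper bounds on the rank and the noise level. Example 4 rules out adaptation to the rank for arbitrary noise, but it does not settle the Gaussian case. Finally, Lemma 2 relies on entire columns being clean, so it does not cover entrywise corruption or simultaneous corruption of rows and columns.

## Appendix A: Proof of Lemma 1

The inequality $N_\ell\le m_\ell$ holds initially and is preserved by promotions and resets. When a promotion occurs, $Z_\ell\ne0$, so $m_\ell>0$. Since $\sum_jh_j=k_\ell$,
$$\sum_jg_j\ge k_\ell-\frac{k_\ell N_\ell}{2m_\ell}\ge\frac{k_\ell}2.$$
If $x_{\ell j}=0$, then $h_j=g_j=0$. Hence $\delta>0$, and the promotion sets at least one positive coordinate of $x_\ell$ to zero. Level $\ell$ receives no weight during its own turn, so that turn has at most $d_2$ promotions.

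To count the resets, consider
$$\Phi=\sum_{\ell=0}^L2^\ell N_\ell-\sum_{\ell=1}^{L-1}2^\ell(m_\ell-N_\ell).$$
Initially $\Phi=d_2$, and always $\Phi\le2^Ld_2$. A promotion from level $0$ increases $\Phi$. A promotion of total weight $w$ from a level $\ell\ge1$ increases both sums by $2^\ell w$, and so leaves $\Phi$ unchanged. A reset of level $\ell$ changes $\Phi$ by
$$-(2^\ell-1)N_\ell+2^\ell(m_\ell-N_\ell)\ge2^\ell(m_\ell-2N_\ell)>d_2.$$
There are therefore at most $2^L-1$ resets, and at most $2^L$ sweeps.

In the last sweep, neither $x_\ell$ nor $m_\ell$ changes after the turn of level $\ell$. Hence $\sigma_{k_\ell}(Z_\ell)\le\lambda_\ell$ at the end. Since no reset applies,
$$\sum_{\ell<L}m_\ell\le d_2+\sum_{\ell=1}^{L-1}\big(2N_\ell+2^{-\ell}d_2\big)\le4d_2.$$

Finally, $N_L\le d_2$ and $\gamma\le\omega$, so (5) holds whenever $k_{L-1}^2\ge rd_2$. The selected height therefore satisfies $L=1$ or $k_{L-2}^2<rd_2$. In both cases $2^L\le2\sqrt{d_2}$. ∎

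## Appendix B: Proof of Lemma 2

We drop the index $\ell$. Let $F\Sigma V^T$ be the leading rank-$k$ part of the singular value decomposition of $Z$. Put $P=FF^T$ and $T=\Sigma^{-1}F^T$. Since $\sigma_k(Z)>\lambda$, we have $\|Tz\|\le\|Pz\|/\lambda$ for all $z$. Row $j$ of $V$, written as a column vector, is $v_j=\sqrt{x_j}\,TY_j$.

Let $\Pi$ be the projector in $\mathbb R^k$ onto $TU$, and set $a_j=\|\Pi v_j\|^2$. Since $V^TV=I$,
$$\sum_ja_j=\operatorname{trace}(\Pi)\le r.$$
For $j\in C$, the vector $Y_j-R_j-W_j$ lies in $U$ and is annihilated by $\Pi^\perp T$. Therefore
$$h_j=a_j+x_j\|\Pi^\perp T(W_j+R_j)\|^2\le a_j+\frac{2x_j}{\lambda^2}\big(\|PW_j\|^2+\|R_j\|^2\big).$$
This bound does not involve the magnitude of the signal in $U$, which is why no spikiness condition is needed.

Since $\lambda^2\ge8\tau^2m$, the amount subtracted in (4) is at least $4\tau^2kx_j/\lambda^2$. Using $x_j\le1$, we obtain
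$$g_j\le a_j+\frac2{\lambda^2}\big(\|PW_j\|^2-\tau^2k\big)_++\frac2{\lambda^2}\big(\|R_j\|^2-\tau^2k\big)_+.$$
By (7a) and (3), the middle terms sum to at most $2b/\lambda^2\le r$. The last term vanishes on $D$, so $g(D)\le2r$. Since $\lambda^2\ge2k\omega^2/r$, we also have $g(C)\le2r+r\rho/(k\omega^2)$. Dividing by $\sum_jg_j\ge k/2$ proves both claims. ∎

## Appendix C: Proof of Lemma 3

We use the following covering bound of Candès and Plan [4, Lemma 3.1]. The set of $n_1\times n_2$ matrices of rank at most $k$ and unit Frobenius norm contains an $\epsilon$-net, in Frobenius norm, of size at most $(9/\epsilon)^{(n_1+n_2+1)k}$.

Fix $k\ge1$ and a set $J$ of $n\ge1$ columns, and define
$$S=\max_{\operatorname{rank}(P)\le k}\|PW_J\|_F=\max\big\{\langle A,W_J\rangle:\operatorname{rank}(A)\le k,\ \|A\|_F=1\big\}.$$
Take a $1/3$-net, which has size at most $e^{5k(d_1+n)}$. The difference between any admissible $A$ and its nearest net point has rank at most $2k$. It splits into two matrices of rank at most $k$ whose Frobenius norms sum to at most $\sqrt2/3<1/2$. Hence $S$ is at most twice the maximum over the net, and the sub-Gaussian tail bound gives
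$$\mathbb P\big[S^2>8\nu^2\{5k(d_1+n)+u\}\big]\le e^{-u}.$$

Choose $u=kn+kd_1+2d_2/k$. We have $\sum_Je^{-k|J|}\le(1+e^{-k})^{d_2}\le e^{d_2/k}$. A union bound over $J$ and $k$ therefore has total failure probability at most
$$\sum_{k\ge1}e^{-kd_1-d_2/k}\le e^{-\sqrt{d_1d_2}}\sum_{k\ge1}e^{-kd_1/2}\le2e^{-\sqrt{d_1d_2}}.$$
Outside this event, for all $k$, all $J$ and all $P$ of rank at most $k$,
$$\|PW_J\|_F^2\le48\nu^2\big(kd_1+k|J|+d_2/k\big).$$
Taking $J=\{j:\|PW_j\|^2>\tau^2k\}$ gives (7a).

For (7b), the unit sphere of $\mathbb R^{d_1n}$ has a $1/2$-net of size at most $5^{d_1n}\le e^{2d_1n}$. The same argument gives
$$\mathbb P\big[\|W_J\|_F^2>8\nu^2(2d_1n+u)\big]\le e^{-u}.$$
Choose $u=d_1n+2d_2$, and take a union bound over the non-empty sets $J$. With probability at least $1-e^{-d_1-d_2}$, every $J$ satisfies
$$\|W_J\|_F^2\le24\nu^2d_1|J|+16\nu^2d_2.$$
Taking $J=\{j:\|W_j\|^2>\gamma^2\}$ gives (7b). Since $d_1+d_2\ge\sqrt{d_1d_2}$, the lemma follows. ∎
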